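# Exhaustive Pairwise Screening of Ultrahigh-Dimensional Features in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feature with no marginal effect can be valuable for classification when paired with a correlated feature, but testing all pairs of $p$ features takes order $p^2$ operations. Covariance-insured screening avoids this cost by looking only for partners of marginally strong features. We show that no such restriction is needed. For $n$ observations from two Gaussian classes with an arbitrary unknown covariance matrix, a randomized algorithm lists every pair whose bivariate statistic exceeds $2\log p$ in expected time $(1+s)np^{1+o(1)}$, where $s$ is the number of nonzero mean differences. For rare and weak signals with a well-conditioned covariance matrix, partners with correlation $\rho$ lower the discovery boundary by the factor $1-\rho^2$ in time $np^{1+o(1)}$, essentially the cost of reading the data. When features are correlated in pairs, this boundary is optimal even for known covariance, and a search through the covariance rows of marginally strong features needs $p^{1+\rho^2-o(1)}$ entries to reach it.

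## 1. Introduction

High-throughput studies often measure so many features that the sample covariance matrix is too large to compute. Features are then screened one at a time [8]. This misses what Li, Hong, Kang, He, Zhu and Li [14] call marginally uninformative but jointly informative (MUJI) features. It also misses the weak signals that MUJI features would expose.

The covariance-insured screening (CIS) of [14] is a compromise. It selects the features with large marginal differences, which we call *anchors*, and explores the thresholded covariance graph around them. Each anchor costs one row of the covariance matrix. A high marginal threshold is therefore fast but loses pairs in which both features look weak, while a low threshold approaches quadratic time. We ask whether this trade-off is real. *Can one obtain the result of testing all pairs for the price of marginal screening?*

Earlier work does not give this. Qiao, Liu and Marron [15] rank pairs by their joint effect, either exhaustively or by a heuristic that starts from the marginal ranking. Graph-guided screening [11, 13] needs the graph to be computed first. Fast algorithms for finding correlated pairs [7, 12, 17] can supply that graph, but they need a gap between a few large correlations and the rest, and their exponents exceed one. The xyz algorithm [16] searches for product interactions, a different statistic. Har-Peled, Indyk and Mahabadi [10] approximate the residual of the best sparse regression up to a multiplicative factor. With weak signals, however, all residuals agree to within a factor $1+O(n^{-1}\log p)$. Table 1 summarizes the comparison.

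**Table 1.** Methods for finding jointly informative pairs. Here $\omega\ge2$ is the matrix multiplication exponent.

| Method | Pairs reached | Correlation assumption | Exponent of $p$ in the time |
|---|---|---|---|
| Exhaustive search [15] | all | none | $2$ |
| CIS [14] | those connected to an anchor | sparsity | at least $1+\rho^2$ at the boundary (Theorem 6) |
| Hashing [7] | correlation at least $\rho$ | gap | $2/(1+\rho)$ |
| Matrix multiplication [12] | correlation at least $\rho$ | gap | $2\omega/3\ge 4/3$ |
| This paper, $s=p^{o(1)}$ | all significant pairs | none | $1$ |

In this paper we answer the question affirmatively, up to a factor $p^{o(1)}$. The method rests on one observation. If a plane carries a large projection of the label vector, then the label vector and one random vector can select the entire plane, and they do so about as often as they select a single null feature.

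We borrow Gaussian filters and their arrangement in a tree from nearest neighbor search [2, 4, 6]. Our treatment of correlated groups adapts the removal of dense clusters in [3]. For features correlated only in pairs, with known $\rho$, the running time in Theorem 5 can also be reached with the data structure of [2]. It stores $q$ anchors in space $q^{1/\rho^2+o(1)}$ with subpolynomial query time, and one can take $q=p^{\rho^2}$. That argument relies on a correlation gap and does not give exact listing under arbitrary covariance, which is our main result.

Section 2 describes the procedure, Section 3 states its properties, and Section 4 discusses its limits. All proofs are in the Appendix.

## 2. Pairwise screening without anchors

### 2.1. Notation

We observe $n_1$ vectors from $N(\mu_1,\Sigma)$ and $n_2$ from $N(\mu_2,\Sigma)$, independently, with $\Sigma$ positive definite. Let
$$n=n_1+n_2\ge4,\qquad N=n-1,\qquad L=\log p,\qquad \delta=\mu_1-\mu_2.$$
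As in [14], $S_{01}=\operatorname{supp}(\delta)$ is the marginally informative set and $S_0=\operatorname{supp}(\Sigma^{-1}\delta)$ is the informative set. Put $s=|S_{01}|$.

The centered columns of the data matrix lie in a space of dimension $N$. Choose an orthonormal basis of this space whose first vector $y$ is the centered and normalized class indicator. In this basis the centered data have independent rows. The first row is
$$T\sim N\big(\sqrt{n_1n_2/n}\,\delta,\ \Sigma\big),$$
and the others are $N(0,\Sigma)$.

Let $x_j\in\mathbb R^N$ be the $j$th column scaled to unit length. Write $\hat\rho_{ij}=\langle x_i,x_j\rangle$ and $Z_j=\sqrt N\langle x_j,y\rangle$, and let $P_V$ be the orthogonal projection onto $V$. The bivariate statistic is
$$Q_{ij}=N\|P_{\operatorname{span}(x_i,x_j)}y\|^2=\frac{Z_i^2-2\hat\rho_{ij}Z_iZ_j+Z_j^2}{1-\hat\rho_{ij}^2}.$$
It is an increasing function of Hotelling's two-sample statistic for the pair. If $\delta_i=\delta_j=0$, then
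$$P(Q_{ij}\ge u)=(1-u/N)_+^{(N-2)/2}\le e^{1-u/2}.\tag{2.1}$$

Our target is
$$\mathcal P=\{(i,j):i\ne j,\ Q_{ij}\ge 2L\}.$$
When $L=o(n)$, these are the pairs significant at a level $p^{-1+o(1)}$. Any stricter list, such as the Bonferroni list for all pairs, can be extracted from $\mathcal P$.

For an integer $b\ge1$, let $\mathcal P_b$ contain the pairs of $\mathcal P$ with $1-|\hat\rho_{ij}|\ge4^{-b}$. The parameter $b$ plays the role of a word length: only pairs that are collinear to about $b$ bits are excluded. The bounds quoted above take $b=p^{o(1)}$.

Arithmetic operations, elementary functions, rounding, and normal or uniform draws have unit cost. Throughout, $p$ exceeds an absolute constant, and
$$\Lambda=\exp(CL^{5/6}\log^2L)=p^{o(1)},$$
where the absolute constant $C$ may change from line to line.

### 2.2. Method

**Lemma 1.** *Let $V$ be a two-dimensional subspace of a Euclidean space, let $\|P_Vz\|\ge a\ge0$, and let $g$ be a standard normal vector. With probability at least $ce^{-a^2/2}/(1+a)$, where $c>0$ is absolute,*
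$$\langle u,z\rangle^2+\langle u,g\rangle^2\ge(a-1)_+^2\quad\text{for every unit vector }u\in V.$$

To see the use of the lemma, think of $z=\sqrt Ny$ as standard normal. Form a bucket of the features for which $\langle x_j,z\rangle^2+\langle x_j,g\rangle^2$ exceeds about $2L$. Since $P(\chi^2_2\ge2L)=1/p$, the bucket holds about one feature. By Lemma 1, it holds both members of a given pair in $\mathcal P$ with probability at least $p^{-1-o(1)}$, whatever their correlation. Hence $p^{1+o(1)}$ buckets catch every pair.

Two obstacles remain. First, filling one bucket directly costs $p$ inner products. We therefore split the label vector into $K$ pieces and filter in $K$ rounds. Second, correlated features crowd into the same buckets. We therefore regress them on a few sampled features before filtering.

### 2.3. Screening steps

Set
$$K=\lceil\sqrt L\rceil,\quad t=2L/K,\quad t_1=(\sqrt t-\log L)^2,\quad \varepsilon=L^{-1/6},\quad J=\lceil e^{t/2}\rceil,\quad h=\lceil4L\rceil.$$

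A *trial* searches a block $A_0\times B_0$ of pairs. We regard $A_0$ and $B_0$ as disjoint sets of labels, even when they index the same features. The trial grows a tree of nodes $(A,B,F,k)$, where $A\subseteq A_0$, $B\subseteq B_0$, $F$ is a subspace of $\mathbb R^N$, and $k$ is the round. Nodes with $A$ or $B$ empty are discarded. All random draws are independent.

1. **Localize.** Draw $\theta$ uniformly from $\{1,2^{-1},\dots,2^{-b}\}$ and a uniform sign $\sigma$. Replace $x_j$ by $\sigma x_j$ for $j\in B_0$. Group all labels into cells by the key
$$\big(\lfloor\langle x_i,g'_l\rangle/(8h\theta)+U_l\rfloor\big)_{l\le h},$$
with $g'_l$ standard normal and $U_l$ uniform on $[0,1]$. In each cell, take the vector $x_0$ of its first label and drop the members farther than $24h\theta$ from $x_0$. The remaining members form a node $(A,B,\operatorname{span}(x_0),1)$.

2. **Lift.** Put $\eta=\theta^2/L$ and give each label a private coordinate:
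$$v_i=(x_i,\sqrt\eta\,e_i)\in\mathcal H=\mathbb R^N\oplus\mathbb R^{A_0\sqcup B_0}.$$
Draw $\chi\ge0$ with $\chi^2\sim\chi^2_N$, and standard normal vectors $w_k,w'_k$ in the two summands. With $\bar w=K^{-1}\sum_kw_k$, set
$$\xi_k=(\chi y/\sqrt K+w_k-\bar w,\ w'_k),\qquad k=1,\dots,K.$$

3. **Split.** At each node with $k\le K$, let $u_i$ be the unit vector along $v_i-P_Fv_i$. Draw $i_1,\dots,i_J$ uniformly from $A$, with replacement. Put $j\in B$ into $B_l$ for the first $l$ with $|\langle u_{i_l},u_j\rangle|>\varepsilon$, and into $B_*$ if there is none. Create the nodes $(A,B_l,F+\operatorname{span}(x_{i_l}),k)$ for $1\le l\le J$.

4. **Filter.** At the same node, set
$$a=(t_1-\|P_F\xi_k\|^2)_+^{1/2},\qquad M=\lceil Le^{a^2/2}\rceil.$$
For each of $M$ new standard normal vectors $g\in\mathcal H$, keep the members of $A$ and of $B_*$ that satisfy
$$\langle u_i,\xi_k\rangle^2+\langle u_i,g\rangle^2\ge(a-1)_+^2.\tag{2.2}$$
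They form a node with subspace $F$ and round $k+1$.

5. **Verify.** At each node with $k=K+1$, compute $Q_{ij}$ for all pairs of distinct features in $A\times B$, and output those in $\mathcal P$.

A *run* consists of $(b+1)\lceil L^2\rceil$ independent trials. The last step keeps informative features from slowing the search among the others.

6. **Race.** Start from the block $\{1,\dots,p\}^2$. The children of a block are obtained by halving both sides as evenly as possible, so the depth is $H=\lceil\log_2p\rceil$. Solve a block consisting of one pair directly. For any other block, alternate $H$ operations spent on recursively solving its children in turn with one operation of a run on the block itself. Return the output of whichever process finishes first.

We call Steps 1–6 the *full procedure*. The *plain procedure* makes $\lceil L^2\rceil$ trials on $\{1,\dots,p\}^2$ without Steps 1, 3 and 6 and without private coordinates. It starts from a single node and uses $F=\{0\}$, $u_i=x_i$, $B_*=B$ and $\chi=\sqrt N$.

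## 3. Theoretical properties

The first two results put no condition on $\Sigma$ beyond positive definiteness.

**Theorem 2 (Sure Screening Property).** *For every data set with no two collinear centered columns, with probability at least $1-e^{-cL^2}$ over the algorithm's draws, the output of the full procedure contains $\mathcal P_b$ and is contained in $\mathcal P$. With the same probability, the plain procedure outputs exactly $\mathcal P$. The constant $c>0$ is absolute.*

**Theorem 3 (Running Time under Arbitrary Covariance).** *For all $\mu_1,\mu_2$ and $\Sigma$, the expected running time of the full procedure is at most $b(1+s)np\Lambda$.*

**Remark.** The procedure does not know $s$. Up to the factor $b\Lambda$, it costs as much as reading the data and computing the covariance rows of the features in $S_{01}$, even when those features cannot be identified marginally. The dependence on $p$ and $s$ is optimal up to $p^{o(1)}$: there are $p$ columns to read, and $s$ strong signals put at least $s(p-1)$ pairs in $\mathcal P$.

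**Remark.** The randomness of the data matters in Theorem 3. Take $y=e_1$, $x_i=(c,\sqrt{1-c^2}\,f_i)$ for $i\in A_0$, and $x_j=(0,f_j)$ for $j\in B_0$, with arbitrary unit vectors $f_i,f_j$. Then
$$Q_{ij}=\frac{Nc^2}{1-(1-c^2)\langle f_i,f_j\rangle^2}.$$
Searching a block for worst-case data thus includes the exact closest pair problem, which faces well-known barriers to subquadratic time [1].

When there are many weak signals, the factor $1+s$ can be replaced by a quantity computed from the marginal statistics. Define
$$W_j=\min(e^{Z_j^2/2},p),\qquad W=\sum_jW_j,\qquad \Delta_\alpha=\max_i\#\{j:|\hat\rho_{ij}|>\alpha\}.$$

**Theorem 4 (Running Time under Sparse Correlation).** *For every data set as in Theorem 2 and every $\alpha\in[L^{-1/6},1/2]$, the expected running time of the plain procedure, given the data, is at most*
$$n\Lambda p^{4\alpha}\big(\Delta_\alpha W+W^2/p\big).$$

We now turn to the rare and weak model, with $p\to\infty$ and all constants fixed.

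- (A1) $\log p=o(n)$.
- (A2) $\Sigma$ has unit diagonal and eigenvalues in $[1/\kappa,\kappa]$.
- (A3) At least $c_0p$ features $i$ have a partner $j\neq i$ with $|\Sigma_{ij}|\ge\rho$, where $c_0>0$ and $0<\rho<1$.
- (A4) $\sqrt{n_1n_2/n}\,\delta_j=\sqrt{2r\log p}\,I_j$, where $r>0$ and the $I_j$ are independent Bernoulli$(p^{-\beta})$ variables with $0<\beta<1$.

For independent features, the discovery boundary of Cai and Sun [5] is
$$d(\beta)=(1-\sqrt{1-\beta})^2.$$

Put $\nu=2L+\sqrt L$ and $\alpha=\max\{L^{-1/6},(L/n)^{1/4}\}$, and consider the following rule. If some features have $Z_j^2\ge\nu$, report them and stop. Otherwise run the plain procedure, and report the pairs with $Q_{ij}\ge\nu$ and $|\hat\rho_{ij}|>\alpha$. The rule uses none of $\Sigma,\rho,\beta,r$.

**Theorem 5 (Discovery Boundary in Almost Linear Time).** *Assume (A1)–(A4) and $r>(1-\rho^2)d(\beta)$. With probability tending to one:*

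- *(T5.1) the report is nonempty;*
- *(T5.2) every reported single feature lies in $S_{01}$, and every reported pair meets $S_{01}$;*
- *(T5.3) the running time is at most $np^{1+o(1)}$.*

The gain $1-\rho^2$ is familiar from the innovated transform for known covariance [9]. The new part of Theorem 5 is the running time.

For comparison, consider the *paired design*, in which $\Sigma$ is block diagonal with $2\times2$ blocks having unit diagonal and off-diagonal entry $\rho$. We call these blocks components. A component that meets $S_{01}$ lies in $S_0$, and it typically consists of one signal and one MUJI feature. A *selection rule* is any randomized function of the centered data that names at most one component. It may depend on $\Sigma,\beta,r$ and use unlimited time.

**Theorem 6 (Sharpness and the Cost of Anchors).** *Assume (A1), (A4) and the paired design, and put $r_0=(1-\rho^2)d(\beta)$.*

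- *(T6.1) If $r<r_0$, every selection rule names a component meeting $S_{01}$ with probability tending to zero.*
- *(T6.2) Fix $\ell>1-\rho^2$, and call $j$ an anchor if $Z_j^2\ge2\ell L$. For all $r$ sufficiently close to $r_0$, every selection rule names a component that both meets $S_{01}$ and contains an anchor with probability tending to zero.*

**Remark.** By (T6.2), a search that starts from anchors must lower $\ell$ to $1-\rho^2+o(1)$ or below as $r\downarrow r_0$. The null features alone then supply at least $p^{\rho^2-o(1)}$ anchors, whose covariance rows have $p^{1+\rho^2-o(1)}$ entries. This is nearly quadratic for $\rho$ near one, which is where MUJI features help most. The exponent in Theorem 5 is one for every $\rho$.

## 4. Discussion

At the level of exponents, testing all pairs at the threshold $2\log p$ is no harder than testing single features. Neither a marginally strong anchor nor an estimate of the covariance graph is needed.

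The results are asymptotic. The factor $\Lambda$ is prohibitive at present-day values of $p$, and we make no claim about numerical performance. For arbitrary $\Sigma$ we have not removed the factor $1+s$ when the signals are numerous but weak. Theorem 5 does so only under (A2).

Each feature is adjusted here for one partner. With known covariance it can be adjusted for all of them, which replaces $1-\rho^2$ by the conditional variance $1/(\Sigma^{-1})_{jj}$. Whether this larger gain is available in almost linear time remains open.

## Appendix A. Proofs of the main results

We use the identities $P(\chi_2^2\ge u)=e^{-u/2}$ and $P(\chi^2_4\ge u)=(1+u/2)e^{-u/2}$, the bound $P(\chi_1^2\ge u)\le e^{-u/2}$, and
$$E\exp\{(1-\lambda)\chi^2_m/2\}=\lambda^{-m/2},\qquad0<\lambda<1.\tag{A.1}$$
We also use that the sum of squares of two jointly normal standard variables, with correlation at most $\lambda$ in absolute value, is stochastically dominated by $(1+\lambda)\chi_2^2$.

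### Proof of Lemma 1

Take an orthonormal basis $f_1,f_2$ of $V$ with $P_Vz=\|P_Vz\|f_1$. The event
$$|\langle f_1,g\rangle|\le1,\qquad|\langle f_2,g\rangle|\ge a$$
has probability at least $ce^{-a^2/2}/(1+a)$. On this event, let $u=\lambda_1f_1+\lambda_2f_2$ be a unit vector. The point $(\langle u,z\rangle,\langle u,g\rangle)$ is within distance one of $(\lambda_1\|P_Vz\|,\lambda_2\langle f_2,g\rangle)$, which has length at least $a$. ∎

### The number of splits

**Lemma 7.** *Every branch of a trial contains at most $D=\lceil4\varepsilon^{-2}\log L\rceil$ nodes created by Step 3. In particular, $\dim F\le D+1$ at every node.*

*Proof.* Write $\tilde x_j=x_j-P_Fx_j$. If $j\in B_l$, the definition of $B_l$ gives
$$\big\langle\tilde x_j,\ \tilde x_{i_l}/\|\tilde x_{i_l}\|\big\rangle^2>\varepsilon^2(\|\tilde x_j\|^2+\eta).$$
Adding $x_{i_l}$ to $F$ lowers $\|\tilde x_j\|^2$ by the left side. Each split therefore multiplies $\|\tilde x_j\|^2+\eta$ by at most $1-\varepsilon^2$, for every $j$ that follows it. This quantity starts at no more than $(24h\theta)^2+\eta\le L^4\eta$ and never falls below $\eta$. ∎

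### Proof of Theorem 2

Only pairs in $\mathcal P$ are ever output. Fix the data and $(i,j)\in\mathcal P_b\cap(A_0\times B_0)$. We show that one trial finds this pair with probability at least $c/(b+1)$.

*Localization.* With probability at least $1/\{2(b+1)\}$, we have $\sigma\hat\rho_{ij}\ge0$ and $\theta\le\|x_i-\sigma x_j\|\le2\theta$. Condition on such a choice. Then $1-|\hat\rho_{ij}|\ge\theta^2/2$.

One coordinate of the key separates $i$ from $j$ with probability at most $2\theta/(8h\theta)$. They therefore share a cell with probability at least $3/4$. Two vectors at distance more than $24h\theta$ agree in a given coordinate with probability at most $P(\chi_1^2\le1/9)<e^{-1}$, so they share a cell with probability at most $p^{-4}$. Hence, with probability at least $3/4-2p^{-2}$, no label is dropped and $(i,j)$ lies in an initial node.

*Lifting.* The event $\chi^2\ge N$ has probability bounded below uniformly in $N$. Condition on such a value of $\chi$. Let $\lambda_1x_i+\lambda_2x_j$ be the unit vector along $P_{\operatorname{span}(x_i,x_j)}y$. Then
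$$\lambda_1^2+\lambda_2^2\le(1-|\hat\rho_{ij}|)^{-1}\le2/\theta^2,$$
so $v=\lambda_1v_i+\lambda_2v_j$ satisfies $\|v\|^2\le1+2/L$. The variable $\langle v,\xi_k\rangle/\|v\|$ is normal, with variance at most one and mean
$$\frac{\chi\sqrt{Q_{ij}/N}}{\sqrt K\,\|v\|}\ge\sqrt t\,(1-1/L)\ge\sqrt t-1.$$
Except with probability $K\exp\{-(\log L-1)^2/2\}=o(1)$, it follows that
$$\|P_{\operatorname{span}(v_i,v_j)}\xi_k\|^2\ge t_1\quad\text{for all }k\le K.\tag{A.2}$$

*Filtering.* Fix vectors $\xi_k$ satisfying (A.2). Splitting loses no pair. By Lemma 7, a pair that enters round $k$ reaches a node of that round with $i\in A$ and $j\in B_*$.

At that node $V=\operatorname{span}(u_i,u_j)$ is orthogonal to $F$, and $\operatorname{span}(v_i,v_j)\subseteq F\oplus V$. Thus (A.2) gives $\|P_V\xi_k\|\ge a$. By Lemma 1, all $M$ filters lose the pair with probability at most $\exp\{-cL/(1+\sqrt t)\}$. The sum of these probabilities over $K$ rounds is $o(1)$, which proves the claim.

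A completed run therefore misses the pair with probability at most $e^{-cL^2}$. In Step 6, attach an independent random source to every block in advance. A pair lies in at most $H+1$ blocks, and it can be missed only if the completed run of one of them misses it. A union bound over these blocks and all pairs proves the first statement, after decreasing $c$.

For the plain procedure, the lifting and filtering arguments apply with $v_i=x_i$ and $F=\{0\}$ to every pair in $\mathcal P$. ∎

### Proof of Theorem 3

We first consider one trial on a block that contains no feature of $S_{01}$.

*Independent rounds.* The joint law of the columns of this block is invariant under orthogonal maps of $\mathbb R^N$. The law of the cost of a trial is unchanged when the same map is applied to the columns and to $y$. We may therefore fix the columns and take $y$ uniform on the sphere.

Then $\chi y$ is standard normal, and a covariance calculation shows that $\xi_1,\dots,\xi_K$ are independent standard normal vectors in $\mathcal H$. The triples $(A,B_*,F)$ of round $k$ depend only on $\xi_1,\dots,\xi_{k-1}$ and on auxiliary draws. They are independent of $\xi_k$.

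*One filter step.* Fix such a triple and condition on $P_F\xi_k$, which determines $a\le\sqrt t$. Since $u_i\perp F$, the left side of (2.2) is $\chi_2^2$. We have $(a-1)_+^2\ge a^2-2a$ and $M\le2Le^{a^2/2}$. The expected number of filters that keep a given label is thus at most
$$\gamma=2Le^{\sqrt t}.\tag{A.3}$$

Call $(i,j)\in A\times B_*$ *good* if $|\langle u_i,u_j\rangle|\le\varepsilon$, and *bad* otherwise. For a good pair, the sum of the two left sides of (2.2) is dominated by $(1+\varepsilon)\chi_4^2$. One filter therefore keeps the pair with probability at most
$$(1+t)\exp(-a^2+2\sqrt t+\varepsilon t).$$
Multiply by $M$ and average over $P_F\xi_k$. Since $a^2\ge(1-\varepsilon)(t_1-\|P_F\xi_k\|^2)$, (A.1) and Lemma 7 give
$$Ee^{-a^2/2}\le e^{-(1-\varepsilon)t_1/2}\varepsilon^{-(D+1)/2}.$$
Each of $\varepsilon t$, $t-t_1$ and $D\log(1/\varepsilon)$ is $O(L^{1/3}\log^2L)$. The expected number of filters that keep a good pair is therefore at most
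$$\gamma'=\exp\{-t/2+O(L^{1/3}\log^2L)\}.\tag{A.4}$$
For a bad pair we use the bound (A.3).

*Bad pairs are rare.* At a node, let $\pi_j$ be the fraction of $i\in A$ with $|\langle u_i,u_j\rangle|>\varepsilon$. The expected number of bad pairs left by Step 3 is
$$\sum_{j\in B}|A|\pi_j(1-\pi_j)^J\le|A||B|/J.\tag{A.5}$$

*The number of verified pairs.* Call $|A||B|$ the area of a node. Let $R_k$ be the expected total area of the nodes that open round $k$, namely those created by Step 1 or Step 4.

Splitting partitions $A\times B$. The rectangles $A\times B_*$ filtered in round $k$ thus have expected total area $R_k$. By Lemma 7, all nodes of that round together have expected area at most $(D+1)R_k$. From (A.3)–(A.5),
$$R_{k+1}\le\{\gamma'+\gamma(D+1)/J\}R_k\le\exp\{-t/2+O(L^{1/3}\log^2L)\}R_k.$$
Since $Kt/2=L$,
$$R_{K+1}\le\Lambda|A_0||B_0|/p\le\Lambda|A_0|.$$

*The total size of the nodes.* Let $m_{k,d}$ be the expected sum of $|A|+|B|$ over the nodes of round $k$ reached through exactly $d$ splits. Then $m_{1,0}\le|A_0|+|B_0|$. For all other indices,
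$$m_{k,d}\le Jm_{k,d-1}+\gamma m_{k-1,d},$$
where terms out of range are zero. Consequently
$$m_{k,d}\le(2J)^D(2\gamma)^K(|A_0|+|B_0|)\le\Lambda(|A_0|+|B_0|),$$
because $Dt=O(L^{5/6}\log L)$ and $K\sqrt t=O(L^{3/4})$.

Steps 3 and 4 cost $O\{N(D+J+Le^{t/2})(|A|+|B|)\}$ at a node, since only the coordinates of $g$ in $\mathbb R^N\oplus\mathbb R^{A\sqcup B}$ need to be drawn. Steps 1 and 2 cost $O(NL^2)$ per label, and Step 5 costs $O(N)$ per pair. A run on a block without features of $S_{01}$ therefore has expected cost at most
$$bn\Lambda(|A_0|+|B_0|).\tag{A.6}$$

*The race.* The time to solve a block is at most $H+1$ times the cost of its own run. It is also at most $1+1/H$ times the sum of the times for its children. Since $(1+1/H)^H\le e$, for any partition of the root into descendant blocks, the total time is at most $e(H+1)$ times the sum of their run costs. Here the run cost of a single pair is $O(n)$. Scheduling adds a factor $O(H)$.

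Choose the partition by descending from the root until a block either has no feature of $S_{01}$ or is a single pair. At depth $l<H$, at most $2s2^l$ blocks contain a feature of $S_{01}$. The partition thus has at most $8s2^l$ blocks at depth $l+1$, each with sides at most $p2^{-l}$. The sum of $|A_0|+|B_0|$ over the partition is at most $2p+16spH$, and (A.6) completes the proof. ∎

### Proof of Theorem 4

The threshold in (2.2) is now the constant $t_2=(\sqrt{t_1}-1)^2$. We have
$$M^K\le p\Lambda,\qquad Kt_2\le2L,\qquad e^{-Kt_2/2}\le\Lambda/p,\qquad\alpha^{-K}\le\Lambda.$$
Given the data,
$$\sum_k\langle x_i,\xi_k\rangle^2=Z_i^2+V_i,\qquad V_i=\sum_k\langle x_i,w_k-\bar w\rangle^2\sim\chi^2_{K-1}.$$
Put $\phi_{ik}=(t_2-\langle x_i,\xi_k\rangle^2)_+$ and $\phi_i=\sum_k\phi_{ik}$. Then
$$\phi_i\ge(1-\alpha)(Kt_2-2\log W_i-V_i).\tag{A.7}$$
Indeed, $\phi_i\ge(Kt_2-Z_i^2-V_i)_+$, and the right side of (A.7) is nonpositive when $W_i=p$.

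Given the $\xi_k$, a filter of round $k$ keeps label $i$ with probability at most $e^{-\phi_{ik}/2}$. Each factor $Me^{-\phi_{ik}/2}$ is at least one. By (A.7) and (A.1), the expected number of nodes of any one round that contain $i$ is at most
$$M^KEe^{-\phi_i/2}\le M^Ke^{-(1-\alpha)Kt_2/2}W_i\,\alpha^{-K/2}\le\Lambda p^\alpha W_i.\tag{A.8}$$

If $|\hat\rho_{ij}|\le\alpha$, a filter keeps both $i$ and $j$ with probability at most $\exp[-(\phi_{ik}+\phi_{jk})/\{2(1+\alpha)\}]$. Also, $V_i+V_j$ is dominated by $(1+\alpha)\chi^2_{2K-2}$. Let $\vartheta=(1-\alpha)/(1+\alpha)\ge1-2\alpha$. The expected number of times the pair is verified is at most
$$M^Ke^{-\vartheta Kt_2}W_iW_j\,\alpha^{-K}\le\Lambda p^{4\alpha-1}W_iW_j.$$
For each $i$ there are at most $\Delta_\alpha$ remaining indices $j$, and (A.8) bounds the count for each of them. Summing over labels and pairs, with the costs per node given above, proves the theorem. ∎

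### Proof of Theorem 5

We have $\max_jT_j^2=O_P(L)$. Bernstein's inequality for the other $N-1$ rows and a union bound give, uniformly in the indices,
$$Z_j=T_j\{1+o_P(1)\},\qquad\hat\rho_{ij}-\Sigma_{ij}=O_P(\sqrt{L/n})=o_P(\alpha).\tag{A.9}$$
By (A2), $\sum_j\Sigma_{ij}^2\le\kappa$. Each $i$ thus has at most $4\kappa L^{1/3}$ indices $j$ with $|\Sigma_{ij}|\ge\alpha/2$. With probability tending to one, only these pairs have $|\hat\rho_{ij}|>\alpha$, and so $\Delta_\alpha\le4\kappa L^{1/3}$.

*(T5.2).* The upper bound in (2.1) also holds for $Z_j^2$ when $\delta_j=0$, since projection on a line is no larger than projection on a plane containing it. The probability of a false report is therefore at most
$$p(1+4\kappa L^{1/3})e^{1-\nu/2}+o(1)\to0.$$

*(T5.1).* We use the following fact. If at least $cp^{1-\beta}$ jointly normal standard variables have a covariance matrix of bounded operator norm, their maximum is at least
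$$\{1-o_P(1)\}\sqrt{2(1-\beta)L}.\tag{A.10}$$
To prove it, fix $\lambda>0$. Each variable has correlation above $\lambda$ with a bounded number of others, so a constant fraction of the variables have pairwise correlations at most $\lambda$. Compare these with an equicorrelated family by Slepian's inequality, and let $\lambda\downarrow0$.

The graph of pairs with $|\Sigma_{ij}|\ge\rho$ has degree at most $\kappa/\rho^2$. By (A3), it contains a matching of size proportional to $p$. With probability tending to one, at least $cp^{1-\beta}$ of its edges $(i,j)$ have $I_i=1$ and $I_j=0$. Condition on the $I_j$, and for these edges put
$$G_{ij}=(T_i-\Sigma_{ij}T_j)/(1-\Sigma_{ij}^2)^{1/2}.$$
Each $G_{ij}$ has variance one and mean at least $\{2rL/(1-\rho^2)\}^{1/2}$. The coefficient vectors have disjoint supports and squared lengths at most $\kappa$, so the covariance matrix of the $G_{ij}$ has norm at most $\kappa^2$. By (A.10),
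$$\frac{\max G_{ij}}{\sqrt{2L}}\ge\sqrt{r/(1-\rho^2)}+\sqrt{1-\beta}-o_P(1),$$
and the constant on the right exceeds one.

By (A.9) and (A2), $Q_{ij}=\{1+o_P(1)\}(G_{ij}^2+T_j^2)$ uniformly. With probability tending to one, some pair therefore has $Q_{ij}\ge\nu$ and $|\hat\rho_{ij}|>\alpha$. By Theorem 2 it is reported, unless a single feature was reported first.

*(T5.3).* If $r>d(\beta)$, apply (A.10) to the variables $T_j-ET_j$ with $I_j=1$. With probability tending to one, the rule stops at the marginal stage, in time $O(np)$.

Now let $r\le d(\beta)$, so that $2\sqrt r-r\le\beta$. For $G\sim N(m,1)$ with $0\le m\le\sqrt{2L}$, integrating separately over $|G|\le\sqrt{2L}$ and its complement gives
$$E\min(e^{G^2/2},p)\le(1+\sqrt{2L})\exp(m\sqrt{2L}-m^2/2).$$
Hence
$$E\sum_j\min(e^{T_j^2/2},p)\le(1+\sqrt{2L})\big(p+p^{1-\beta+2\sqrt r-r}\big)\le2(1+\sqrt{2L})p.$$
Since $\max_j|Z_j^2-T_j^2|=o_P(L)$, we get $W\le p^{1+o_P(1)}$. As $\alpha\to0$, Theorem 4 and Markov's inequality finish the proof. ∎

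### Proof of Theorem 6

Only the row $T$ depends on the signals, and the pairs $(T_B,I_B)$ are independent across components $B$. Let $\Sigma_0$ be the $2\times2$ covariance matrix of a component. For a nonzero state $\iota\in\{0,1\}^2$ of $I_B$, define
$$\beta_\iota=\beta(\iota_1+\iota_2),\qquad r_\iota=r\,\iota'\Sigma_0^{-1}\iota,\qquad G_\iota=\frac{\iota'\Sigma_0^{-1}T_B}{(2L\,\iota'\Sigma_0^{-1}\iota)^{1/2}}.$$
Thus $r_\iota=r/(1-\rho^2)$ for one signal, and $r_\iota=2r/(1+\rho)$ for two.

In state $\iota$, $G_\iota\sim N(\sqrt{r_\iota},1/(2L))$. The likelihood ratio against state zero is $p^{2\sqrt{r_\iota}G_\iota-r_\iota}$, and the prior odds are at most $2p^{-\beta_\iota}$. Change measure in one component at a time, and sum over the disjoint events that this component is named. This gives
$$P(\text{the named component has state }\iota\text{ and }G_\iota\le q)\le2p^{-\beta_\iota+2q\sqrt{r_\iota}-r_\iota}.\tag{A.11}$$
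For $q\ge\sqrt{r_\iota}$, a union bound gives
$$P(\text{some component has state }\iota\text{ and }G_\iota>q)\le p^{1-\beta_\iota-(q-\sqrt{r_\iota})^2}.\tag{A.12}$$

At $q=1$ the two exponents coincide. They are negative if $\beta_\iota\le1$ and $r_\iota<d(\beta_\iota)$. States with $\beta_\iota>1$ are absent with probability tending to one. For $2\beta\le1$, convexity of $1-\sqrt{1-\beta}$ gives $d(2\beta)\ge4d(\beta)$, so the state $(1,1)$ is negligible whenever $r<2r_0$. The states with one signal are negligible when $r<r_0$. This proves (T6.1).

For (T6.2), it suffices by symmetry to treat $\iota=(1,0)$. Let $Y=T_B/\sqrt{2L}$. Its mean is $(\sqrt r,0)$, and $G_\iota=(Y_1-\rho Y_2)/\sqrt{1-\rho^2}$. Measure distances in the Mahalanobis metric of $\Sigma_0$. At $r=r_0$, the closed ball of radius $\sqrt{1-\beta}$ about the mean meets $\{G_\iota\ge1\}$ only at the point $(\sqrt{1-\rho^2},0)$.

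Fix $\ell'\in(1-\rho^2,\ell)$. By compactness, there are $q<1$ and $\zeta>0$ such that, for all $r$ near $r_0$, the set
$$\Gamma=\{Y:G_\iota\ge q,\ \max(Y_1^2,Y_2^2)\ge\ell'\}$$
is at squared distance at least $1-\beta+\zeta$ from the mean. By the $\chi_2^2$ tail and a union bound, some component in state $\iota$ has $Y\in\Gamma$ with probability at most $p^{-\zeta}$.

By (A.9), with probability tending to one, every component in state $\iota$ that contains an anchor then has $G_\iota<q$. The exponent in (A.11) equals $-2(1-q)\sqrt{d(\beta)}<0$ at $r=r_0$, and it stays negative for $r$ near $r_0$. This proves (T6.2). ∎
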